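# Nearly sharp high-confidence oscillation bounds for the generalization performance of norm-constrained extreme learning machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The test error of an extreme learning machine (ELM) changes when its $L$ hidden nodes are redrawn and its $l$ training samples are kept. This paper studies the worst-case size of this oscillation in the framework of Wang, Wang and Ji, where the activation function, the labels and the norm of the output weights are bounded. We prove that, with probability $1-\delta$, the oscillation is at most of order

$$L^{-1/2}+L^{-1/3}l^{-1/6}+l^{-1},$$

up to a factor $\ln^4(l/\delta)$. For large $l$ and $\delta\le l^{-1/4}$, examples show that all three terms are necessary, even for error-function nodes with Gaussian weights. The examples have unit bounds on the labels and the output weights, and their distribution and input dimension depend on $L$ and $l$. For small fixed $\delta$, the bounds match up to logarithms outside the range $l^{7/4}<L<l^{5/2}$.

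*Keywords:* Extreme learning machine; Oscillation bound; Lower bound; Random features; Constrained least squares

## 1. Introduction

An ELM draws its hidden nodes at random and fits only the output weights [1]. Two runs on the same training set therefore have different test errors. Huang, Wang and Lan [2] asked how large this oscillation is and why the performance depends so little on the number $L$ of nodes.

Wang, Wang and Ji [3] addressed both questions with a generalization bound for norm-constrained ELM. The term that accounts for the random nodes vanishes as $L$ grows, which they read as a gradual loss of randomness. However, their bound is one-sided, contains the random training error, and has a slack of order $l^{-1/2}$. It does not tell how far apart two runs can be.

This paper answers that question in the same framework, with the rate

$$\Psi(L,l)=L^{-1/2}+L^{-1/3}l^{-1/6}+l^{-1}.$$

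Theorem 2 bounds the oscillation by $\Psi$, up to logarithms, for all bounded activations and all distributions with bounded labels. For wide networks this is far below $l^{-1/2}$. Theorem 3 shows that no distribution-free bound with failure probability at most $l^{-1/4}$ can have smaller order, even for the nodes used in the experiments of [3]. In this worst-case sense, the Monte Carlo rate $L^{-1/2}$ fails once $L$ is much larger than $l$. The oscillation then decays like $L^{-1/3}$ until it reaches a floor of order $1/l$.

Section 2 fixes the model and discusses earlier work. Section 3 proves the upper bound, Section 4 constructs the examples, and Section 5 concludes.

## 2. Extreme learning machine

Let $G(x,\theta)$ be a measurable activation function with values in $[-1,1]$, where $x\in\mathbb R^n$ and $\theta=(w,b)\in\mathbb R^{n+1}$. The nodes $\Theta_1,\dots,\Theta_L$ are independent with law $\mu$. The training set $S$ is independent of them and consists of $l$ independent copies of $(X,Y)$, where $|Y|\le D$. The test and training errors are

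$$R(f)=E(f(X)-Y)^2,\qquad \hat R(f)=\frac1l\sum_{i=1}^l(f(X_i)-Y_i)^2 .$$

A *model* is a measurable map $\phi$ from $\mathbb R^n$ to the unit ball of a separable Hilbert space $H$. We use two models.

- With $L$ nodes, $H=\mathbb R^L$ has the inner product $\frac1L\sum_j\beta_j\beta'_j$, and $\phi(x)=(G(x,\Theta_j))_{j\le L}$.
- With infinitely many nodes, $H=L^2(\mu)$ and $\phi(x)=G(x,\cdot)$.

The output function is $\langle\phi(x),\beta\rangle$, where $\beta$ minimizes $\hat R$ subject to $\|\beta\|\le C$. We take the minimizer of least norm, although the proofs apply to every minimizer. Call the two outputs $f_L$ and $f_\infty$. If $f'_L$ is trained on the same $S$ with an independent hidden layer, the *oscillation* is

$$\Omega=|R(f_L)-R(f'_L)|.$$

Put $Q=C+D$. Theorem 2 of [3] gives, with probability at least $1-\delta-\delta^\star$,

$$R(f_L)\le\hat R(f_L)+\frac{8Q}{\sqrt l}\left(D+C\sqrt{\hat\kappa+\sqrt{\tfrac2L\ln\tfrac l{\delta^\star}}}\right)+3Q^2\sqrt{\frac{\ln(2/\delta)}{2l}},\tag{1}$$

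where $\hat\kappa$ is the average diagonal entry of the limiting kernel matrix. Combining uniform bounds of this kind with approximation results, as Rahimi and Recht [4] and Bach [5] do, leads to estimates of order $L^{-1/2}+l^{-1/2}$. Rudi and Rosasco [6] obtain faster excess-risk rates under smoothness and spectral assumptions. Lin et al. [7] study the uncertainty that random nodes cause in approximation and learning.

Fluctuations due to the hidden layer have mostly been studied for a given ridge parameter. Cortes et al. [8] prove perturbation bounds that deteriorate as this parameter decreases. Jacot et al. [9] treat Gaussian features, and Defilippis et al. [10] derive deterministic equivalents under concentration assumptions on the features. Kim [11] expands the mean test error in $1/L$ for a fixed training set and a fixed positive ridge. For least squares on a ball, Vaškevičius and Zhivotovskiy [12] prove distribution-free upper and lower bounds on the excess risk. We know of no earlier determination of the worst-case order of $\Omega$.

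## 3. The upper bound

### 3.1. A two-sided oscillation bound

We show that the solution of one model nearly satisfies the normal equation of the other. The main work is to prove that a small error in this equation has little effect on the test error, even when the equation is singular.

#### 3.1.1. Notations

In this section $c$ denotes absolute constants, $l\ge2$ and $0<\delta\le1/2$. Dividing labels and weights by $Q$ divides all errors by $Q^2$, so we take $Q=1$ except in the statements of Theorem 2 and Corollary 1. Put

$$N=\lceil10\log_2(l/\delta)\rceil,\qquad \tau=4000N^2/l .$$

We assume $\tau\le1$. Otherwise the theorems are trivial, because test errors lie in $[0,1]$.

For a fixed model, write $\phi_i=\phi(X_i)$, $\Sigma=E[\phi(X)\otimes\phi(X)]$ and $m=E[Y\phi(X)]$. Their empirical versions are $\hat\Sigma$ and $\hat m$. Define

$$A_s=\hat\Sigma+sI,\qquad \Sigma_s=\Sigma+sI,\qquad \beta_s=A_s^{-1}\hat m,$$

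$$J_s=\Sigma_s^{-1/2}(\Sigma-\hat\Sigma)\Sigma_s^{-1/2},\qquad \zeta(\beta)=(\Sigma-\hat\Sigma)\beta-(m-\hat m).$$

Thus $2\zeta$ is the gradient of $R-\hat R$. The norm $\|J_s\|$ is nonincreasing in $s$. Every constrained minimizer $\beta$ has a *multiplier* $\lambda\ge0$ such that

$$A_\lambda\beta=\hat m,\qquad\text{and}\qquad \|\beta\|=C\ \text{ if }\lambda>0.$$

#### 3.1.2. Lemmas

The first two lemmas are consequences of the matrix Bernstein inequality. In them, $\hat\Sigma$ is formed from any $k$ i.i.d. vectors in the unit ball of $H$.

**Lemma 1.** *If $1\le u\le sk$, then $P\{\|J_s\|>2\sqrt{u/(sk)}\}\le16ke^{-u}$.*

**Proof.** Let $M_i$ be independent centered symmetric matrices with $\|M_i\|\le U$ and $\sum EM_i^2\preceq V$, and put $v=\|V\|$. By [13, Theorem 7.7.1], for $t\ge\sqrt v+U/3$,

$$P\Big\{\Big\|\sum M_i\Big\|\ge t\Big\}\le\frac{8\operatorname{tr}V}{v}\exp\Big(-\frac{t^2/2}{v+Ut/3}\Big).$$

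For the summands of $J_s$ we may take $U=v=1/(sk)$, with $V$ obtained from $v\Sigma\Sigma_s^{-1}$ by raising its top eigenvalue to $v$. Then $\operatorname{tr}V/v\le1+1/s\le2k$. Choose $t=2\sqrt{uv}\le2$. Infinite dimension follows by projecting on increasing finite-dimensional subspaces. □

**Lemma 2.** *With probability at least $1-\delta$, $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le ck^{-1/2}\ln^{3/2}(2k/\delta)$.*

**Proof.** Let $u=\ln(16k^2/\delta)$ and $s_0=16u/k$. We may assume $s_0<1$. Apply Lemma 1 at the points $2^js_0\le1$, $j\ge0$. By monotonicity, with probability at least $1-\delta$,

$$\|J_s\|\le\min\{1/2,\sqrt{8u/(sk)}\}\qquad(s_0\le s\le1).$$

Then $\|\Sigma_s^{-1}-A_s^{-1}\|$ is at most $1/s$ for $s<s_0$, at most $2\|J_s\|/s$ for $s_0\le s\le1$, and at most $2\|J_1\|/s^2$ for $s>1$. Insert these bounds in

$$\hat\Sigma^{1/2}-\Sigma^{1/2}=\frac1\pi\int_0^\infty\sqrt s\,(\Sigma_s^{-1}-A_s^{-1})\,ds.\qquad\square$$

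We return to the training set and let $\mathcal G=\{\|J_\tau\|\le1/2\}$. Lemma 1 with $u=250N^2$ gives $P(\mathcal G^c)\le2^{-10N^2}$. On $\mathcal G$, for $s\ge\tau$,

$$\Sigma_s\preceq2A_s,\qquad -A_s\preceq\Sigma-\hat\Sigma\preceq A_s.\tag{2}$$

Fix $s\ge\tau$ for the next two lemmas, and put $F=\|\beta_s\|$. Let $S^i$ be $S$ with its $i$th sample replaced by a fresh sample $(X',Y')$, and let $E'$ denote expectation given $S$. Write $\phi'=\phi(X')$ and

$$d_i=\beta_s(S^i)-\beta_s(S),\qquad r_i=Y_i-\langle\phi_i,\beta_s\rangle,\qquad r'=Y'-\langle\phi',\beta_s\rangle.$$

Subtracting the two normal equations gives

$$lA_sd_i=(r'-\langle\phi',d_i\rangle)\phi'-(r_i-\langle\phi_i,d_i\rangle)\phi_i.\tag{3}$$

Both coefficients on the right are residuals of $\beta_s(S^i)$, so their absolute values are at most $1+F(S^i)$.

The next proof adapts the Gromov–Milman argument (see [14, Section 3.6]). It uses the Efron–Stein inequality $\operatorname{Var}\psi\le\sum_iE(\psi(S)-\psi(S^i))_+^2$ [14, Theorem 3.1].

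**Lemma 3.** *Either $P\{F\le1\}\le2^{-N}$ or $P\{F>2\}\le2^{-N}$.*

**Proof.** Suppose not. Put $\eta=1/(4N)$, $a_j=1+j\eta$ and $p_j=P\{F\le a_j\}$ for $0\le j\le4N$. The odds $p_j/(1-p_j)$ lie between $2^{-N}$ and $2^N$. Hence, for some $j\le4N-2$, they at most double from $j$ to $j+2$. This means

$$p_{j+2}-p_j\le q:=p_j(1-p_{j+2}),\qquad\text{where } q\ge4^{-N}.$$

Let $\psi$ be $F$ truncated to $[a_j,a_{j+1}]$. Then $\operatorname{Var}\psi\ge\eta^2q$.

Suppose $\psi(S)>\psi(S^i)$. Then $F>a_j$ and $F(S^i)<a_{j+1}\le2$. By (3), $\|d_i\|\le6/(sl)\le\eta$, so $F\le a_{j+2}$. With $g=A_s^{-1}\beta_s/F$, (3) also gives

$$\psi(S)-\psi(S^i)\le-\langle\beta_s/F,d_i\rangle\le\frac3l\big(|\langle g,\phi'\rangle|+|\langle g,\phi_i\rangle|\big).$$

So the sum $\sum_iE'(\psi(S)-\psi(S^i))_+^2$ vanishes unless $a_j<F\le a_{j+2}$. It never exceeds $l\eta^2$, and on $\mathcal G$ it is at most

$$\frac{18}l\langle g,(\Sigma+\hat\Sigma)g\rangle\le\frac{54}{sl}\le\frac{\eta^2}2.$$

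The Efron–Stein inequality yields $q\le q/2+lP(\mathcal G^c)$, which contradicts $q\ge4^{-N}$. □

We also need Markov's polynomial inequality [15]: a polynomial $p$ of degree at most $k$ satisfies $\max_{[0,1]}|p'|\le2k^2\max_{[0,1]}|p|$. It extends to $H$-valued polynomials by taking inner products. The idea of applying it to the resampling rate comes from the analysis of Boolean functions [16, 17].

**Lemma 4.** *Outside an event of probability $6l^52^{-N}$, the conditions $\mathcal G$ and $F\le1$ imply $\|A_s^{-1}\zeta(\beta_s)\|\le cN^2$.*

**Proof.** By Lemma 3 we may assume $P\{F>2\}\le2^{-N}$.

*Step 1: approximation by a polynomial.* Truncate the Neumann series of $\beta_s$:

$$\Pi(S)=\Sigma_s^{-1/2}\sum_{k=0}^{N-1}J_s^k\,\Sigma_s^{-1/2}\hat m.$$

This is a sum of terms that each involve at most $N$ samples. Since $1/s\le l$, we always have $F\le l$ and $\|\Pi-\beta_s\|\le2Nl^N\le2^{N^2}$. On $\mathcal G$ we have $\|\Pi-\beta_s\|\le2l2^{-N}$. Therefore

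$$\omega=\|\Pi-\beta_s\|^2+F^2\mathbf 1\{F>2\}$$

satisfies $E\omega\le3l^22^{-N}$ and $\|\Pi\|^2\le8+2\omega$.

Let $S_t$ be obtained by resampling each sample of $S$ independently with probability $t$. Both $S^i$ and $S_t$ have the law of $S$. Thus, outside an event of probability $6l^52^{-N}$,

$$\omega(S)+\sum_iE'\omega(S^i)+\int_0^1E'\omega(S_t)\,dt\le l^{-2}.\tag{4}$$

Fix $S\in\mathcal G$ satisfying (4).

*Step 2: differentiation in $t$.* The function $q(t)=E'\|\Pi(S_t)\|^2$ is a polynomial of degree at most $2N$. Let $M$ be its maximum on $[0,1]$. By Markov's polynomial inequality, $q\ge M/2$ on a subinterval of length $1/(16N^2)$. Integrating $q(t)\le8+2E'\omega(S_t)$ over it and using (4) gives $M\le18$.

Hence the polynomials $E'[\Pi(S_t)-\Pi(S)]$ and $E'\|\Pi(S_t)-\Pi(S)\|^2$ are bounded by a constant on $[0,1]$. With $\tilde d_i=\Pi(S^i)-\Pi(S)$, their derivatives at zero are $\sum_iE'\tilde d_i$ and $\sum_iE'\|\tilde d_i\|^2$. Both are therefore bounded by $cN^2$. By (4), $\sum_iE'\|d_i-\tilde d_i\|^2\le2/l$. It follows that

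$$\Big\|\sum_iE'd_i\Big\|\le cN^2,\qquad \Gamma:=\sum_iE'\|d_i\|^2\le cN^2.\tag{5}$$

*Step 3: recovery of $\zeta$.* Average (3) over $i$ and over the fresh sample:

$$A_s\sum_iE'd_i=-\zeta(\beta_s)-E'[\xi'\phi']+\frac1l\sum_i\xi_i\phi_i,$$

where $\xi'=\frac1l\sum_i\langle\phi',d_i\rangle$ and $\xi_i=\langle\phi_i,E'd_i\rangle$. Both $E'\xi'^2$ and $\frac1l\sum_i\xi_i^2$ are at most $\Gamma/l$.

Take the inner product with $g=A_s^{-1}e$, where $\|e\|=1$. By (2), $\langle g,\Sigma g\rangle\le2/s$, and also $\langle g,\hat\Sigma g\rangle\le1/s$. The Cauchy–Schwarz inequality and (5) give

$$\|A_s^{-1}\zeta(\beta_s)\|\le cN^2+3\sqrt{\Gamma/(sl)}\le cN^2.\qquad\square$$

**Lemma 5.** *With probability at least $1-\delta/3$, $\mathcal G$ holds and every pair $\lambda\ge0$, $\|\beta\|\le1$ with $A_\lambda\beta=\hat m$ satisfies*

$$\|\zeta(\beta)\|\le c\sqrt{N/l},\qquad \|A_{\lambda+\tau}^{-1}\zeta(\beta)\|\le cN^2.\tag{6}$$

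**Proof.** The quantities $\|m-\hat m\|$ and $\|\Sigma-\hat\Sigma\|_{\rm HS}$ have means at most $l^{-1/2}$ and change by at most $2/l$ when one sample changes. The bounded differences inequality [14, Theorem 6.2] gives the first estimate outside an event of probability $2e^{-N}$. Exclude also $\mathcal G^c$ and the exceptional events of Lemma 4 for the at most $l$ values $s=2^j\tau\le2$, $j\ge0$. The total excluded probability is below $\delta/3$.

If $\lambda+\tau\ge1$, the second estimate follows from the first. Otherwise choose one of these values $s$ in $[\lambda+\tau,2(\lambda+\tau)]$. The vector $\beta_s=A_s^{-1}A_\lambda\beta$ has norm at most 1, and

$$A_s^{-1}\zeta(\beta)=A_s^{-1}\zeta(\beta_s)+(s-\lambda)A_s^{-1}(\Sigma-\hat\Sigma)A_s^{-1}\beta.$$

Lemma 4 bounds the first term, and the second has norm at most 1 by (2). Finally, $\|A_{\lambda+\tau}^{-1}A_s\|\le2$. □

#### 3.1.3. Theorems

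We begin with a fixed model.

**Theorem 1.** *On the event of Lemma 5, let $\beta$ be a constrained minimizer with multiplier $\lambda$. Suppose that $\|\gamma\|\le C$ and $\|A_{\lambda'}\gamma-\hat m\|\le\varepsilon$ for some $\lambda'\in[0,\lambda]$. Then*

$$|R(\gamma)-R(\beta)|\le cN^2\big(\varepsilon+\varepsilon^{2/3}l^{-1/6}+\tau\big).$$

**Proof.** Put $h=\gamma-\beta$, $A=A_{\lambda+\tau}$ and $\zeta=\zeta(\beta)$. Then $\|h\|\le2$ and

$$A_\lambda h=(\lambda-\lambda')\gamma+e,\qquad\|e\|\le\varepsilon.\tag{7}$$

If $\lambda>0$, then $\|\gamma\|\le\|\beta\|$, which means $2\langle\gamma,h\rangle\le\|h\|^2$. So in all cases $\langle h,A_\lambda h\rangle\le\frac\lambda2\|h\|^2+\varepsilon\|h\|$. Since $A_\lambda\succeq\lambda I$, we obtain

$$\langle h,A_\lambda h\rangle\le2\varepsilon\|h\|,\qquad\lambda\|h\|\le2\varepsilon.\tag{8}$$

Because $\Sigma\beta-m=\zeta-\lambda\beta$,

$$R(\gamma)-R(\beta)=2\langle\zeta,h\rangle-2\lambda\langle\beta,h\rangle+\langle h,\Sigma h\rangle.$$

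By (2) and (8), the last two terms are at most $c(\varepsilon+\tau)$ in absolute value. We estimate the first in two ways. By (6) and (7),

$$|\langle\zeta,h\rangle|\le\|A^{-1}\zeta\|\,\|Ah\|\le cN^2(\lambda-\lambda'+\varepsilon+\tau).\tag{9}$$

If $\lambda\ge\tau$, then (8) gives $\langle h,Ah\rangle\le8\varepsilon^2/\lambda$, and hence

$$|\langle\zeta,h\rangle|\le\big(\|\zeta\|\,\|A^{-1}\zeta\|\,\langle h,Ah\rangle\big)^{1/2}\le cN^{5/4}l^{-1/4}\varepsilon\lambda^{-1/2}.\tag{10}$$

Use (9) when $\lambda\le\tau+\varepsilon^{2/3}l^{-1/6}$, and (10) otherwise. □

We now let the hidden layer be random.

**Theorem 2.** *Let $|G|\le1$ and $|Y|\le D$. For all node and data distributions, $L\ge1$, $l\ge2$ and $0<\delta\le1/2$,*

$$P\big\{|R(f_L)-R(f_\infty)|\le cQ^2\ln^4(l/\delta)\,\Psi(L,l)\big\}\ge1-\delta,$$

*where $c$ is an absolute constant. The same bound holds for $\Omega$.*

**Proof.** Let $\nu$ be the average of the law of $X$ and the empirical law of the training inputs. For either model, define $T:H\to L^2(\nu)$ by $T\beta=\langle\phi(\cdot),\beta\rangle$, so that $\|T\|\le1$. In the finite model,

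$$TT^*=\frac1L\sum_jG(\cdot,\Theta_j)\otimes G(\cdot,\Theta_j).$$

In the infinite model, $TT^*$ is the expectation of this operator given $S$. By Lemma 2, with probability at least $1-\delta/3$ their square roots differ by at most

$$\varepsilon=cL^{-1/2}\ln^{3/2}(6L/\delta).$$

Apply Lemma 5 to the infinite model and, conditionally on the nodes, to the finite model. All three events hold with probability at least $1-\delta$.

Number the models so that the multipliers of their solutions $\beta^{(1)},\beta^{(2)}$ satisfy $\lambda_1\le\lambda_2$. Take polar decompositions $T_k=K_k^{1/2}V_k$, where $K_k=T_kT_k^*$. The operator $U=V_2^*V_1$ is a contraction, and

$$T_2U-T_1=(K_2^{1/2}-K_1^{1/2})V_1,\qquad T_2^*-UT_1^*=V_2^*(K_2^{1/2}-K_1^{1/2}).$$

Both differences have norm at most $\varepsilon$. Thus $\gamma=U\beta^{(1)}$ is feasible in model 2, and its test error is within $2\sqrt2\,\varepsilon$ of that of $\beta^{(1)}$ in model 1.

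Let $M$ be multiplication by the density of the empirical law with respect to $\nu$, so that $\|M\|\le2$. Let $\bar y$ be the mean label at each training input and zero elsewhere. In either model, $\hat\Sigma\beta-\hat m=T^*M(T\beta-\bar y)$. The normal equation of model 1 therefore gives, in model 2,

$$A_{\lambda_1}\gamma-\hat m=T_2^*M(T_2U-T_1)\beta^{(1)}+(T_2^*-UT_1^*)M(T_1\beta^{(1)}-\bar y).$$

This vector has norm at most $4\varepsilon$. By Theorem 1,

$$|R(f_L)-R(f_\infty)|\le cN^2\big(\varepsilon+\varepsilon^{2/3}l^{-1/6}+\tau\big).$$

Since $\varepsilon\le cN^{3/2}\min\{L,l^3\}^{-1/2}$, the right side is at most $cN^4\Psi(L,l)$. For $\Omega$, apply this to both layers with $\delta/2$. □

### 3.2. The role of the number of hidden nodes

The rate has three regimes.

| Number of nodes | Order of $\Psi$ |
|---|---|
| $L\le l$ | $L^{-1/2}$ |
| $l\le L\le l^{5/2}$ | $L^{-1/3}l^{-1/6}$ |
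| $L\ge l^{5/2}$ | $l^{-1}$ |

For a given layer, an active norm constraint is equivalent to a ridge penalty, but the penalty changes with the layer. This change is the source of the middle term.

**Corollary 1.** *Under the assumptions of Theorem 2, the following holds with probability at least $1-\delta$. For every $\lambda>0$ at which the ridge solutions $\beta_\lambda$ of the finite and infinite models both have norm at most $C$, their test errors differ by at most $cQ^2\ln^4(l/\delta)(L^{-1/2}+l^{-1})$.*

**Proof.** Repeat the last two proofs with $\lambda'=\lambda$. Then (8) follows directly from (7), and the right side of (9) is $cN^2(\varepsilon+\tau)$. □

## 4. Examples

### 4.1. Setting of the examples

Take $C=D=1$. As in the experiments of [3], let $G=\operatorname{erf}(W^Tx+B)$, where $B$ and the coordinates of $W$ are independent $\mathcal N(0,\sigma^2)$ variables. The value $\sigma>0$ is arbitrary and fixed. All distributions below have finite support in $[-1,1]^n\times[-1,1]$ for some $n$. Throughout, $l$ is sufficiently large, and positive constants $c$ may depend on $\sigma$ and on the constant $K$ of the lemma concerned.

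For $v\ne0$ with coordinates in $[-1,1]$, let $v^{(k)}$ be the concatenation of $k$ copies of $v$. Then $W^Tv^{(k)}=\sqrt k\,\tilde W^Tv$, where $\tilde W\sim\mathcal N(0,\sigma^2I)$ does not depend on $v$. We use two kinds of input.

- A *soft* input $v$ stands for $v^{(k)}/\sqrt k$. Its node value is $\operatorname{erf}(\tilde W^Tv+B)$.
- A *hard* input $v$ stands for $v^{(k)}$ in the limit $k\to\infty$. Its node value is $\operatorname{sign}(\tilde W^Tv)$.

Write $R$ and $R'$ for the test errors obtained with the first and second layers.

**Lemma 6.** *Suppose that, for a distribution on hard and soft inputs, with probability at least $p>0$ all choices of minimizers give $R-R'\ge\eta>0$. Then $P\{\Omega\ge\eta/2\}\ge p/2$ for some finite $k$.*

**Proof.** Use the same samples and the same variables $\tilde W_j,B_j$ for all $k$. The node values converge almost surely. Both errors are continuous in the node values and in $\beta$, and the unit ball of $\mathbb R^L$ is compact. Hence limit points of minimizers minimize the limiting problem, and $\liminf_k\Omega\ge\eta$ on the given event. Apply Fatou's lemma. □

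It therefore suffices to work with hard and soft inputs. Each example contains a *pair* of equally likely hard inputs $v_\pm$ with labels $\pm1$. They are unit vectors at angle $\pi/(2L)$, so a node takes different values on them with probability $1/(2L)$. Let $\mathcal E$ be the event that no node of the first layer does so and exactly one node of the second does. Then

$$P(\mathcal E)=\tfrac12\big(1-\tfrac1{2L}\big)^{2L-1}\ge\tfrac18.$$

We always condition on $\mathcal E$, which is independent of $S$.

Put $g_0=(\phi(v_+)+\phi(v_-))/2$ and $g_*=\sqrt L\,(\phi(v_+)-\phi(v_-))/2$. In the first layer, $g_*=0$ and $\|g_0\|=1$. In the second, $g_*$ is a unit vector with one nonzero entry, $g_*\perp g_0$, and $\|g_0\|^2=1-1/L$. The outputs are $f(v_\pm)=u_0\pm t$, where

$$u_0=\langle g_0,\beta\rangle,\qquad u_*=\langle g_*,\beta\rangle,\qquad t=u_*/\sqrt L.$$

The mean test loss on the pair is $u_0^2+(1-t)^2$. If the pair makes up a fraction $p$ of $S$ and has mean label $\chi$ there, its contribution to $\hat R$ is

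$$p\big[(u_0-\chi(1-t))^2+(1-\chi^2)(1-t)^2\big].\tag{11}$$

### 4.2. Results and analysis

The pair alone produces the first term of $\Psi$.

**Lemma 7.** *Fix $K\ge1$. If $L\le Kl$, some distribution has $P\{\Omega\ge cL^{-1/2}\}\ge c$.*

**Proof.** Put all the mass on the pair and write $z=L^{-1/2}$. By the central limit theorem, $|\chi|\le1/(2\sqrt{Kl})\le z/2$ with probability at least $c$.

The first layer has $t=0$, so $R\ge1$. In the second layer, $\hat R(g_*)=(1-z)^2\le1-z$. By (11), the training error is always at least $1-|\chi|$ times the test error. Hence $R'\le(1-z)/(1-z/2)\le1-z/2$. □

For the middle term we add noise that uses almost the whole norm budget. The single node that separates the pair then draws weight away from the fitted noise.

**Lemma 8.** *Let $K$ be a sufficiently large constant, let $d$ be an integer, and put $a=(d^2/L)^{1/3}$. Suppose that*

$$2\sqrt l\le d\le l^{3/4},\qquad a\le1/K,\qquad a/d\ge K/l.$$

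*Then some distribution has $P\{\Omega\ge ca/d\}\ge c\min\{1,a\sqrt d\}$.*

**Proof.** Give the pair mass $1/2$. Add orthonormal hard inputs $e_1,\dots,e_d$, orthogonal to $v_\pm$, each with mass $1/(2d)$. Their labels are $\rho$ times a fair random sign, where $\rho$ is chosen below. With $u=(f(e_k))_{k\le d}$ and $|\cdot|$ the Euclidean norm, the test error is

$$\frac{u_0^2+(1-t)^2}2+\frac{|u|^2}{2d}+\frac{\rho^2}2.\tag{12}$$

Put $\alpha=10^{-5}$, and note that $L^{-1/2}=a^{3/2}/d$.

*The training set.* Let $n_k$ be the number of samples at $e_k$ and $\bar y_k$ their mean label. The Chernoff and Chebyshev inequalities show that, with probability at least $0.9$,

$$p\ge1/4,\qquad\chi^2\le100/l,\qquad l/(4d)\le n_k\le l/d\ \text{ for all }k.\tag{13}$$

Let $V=|\bar y|^2/\rho^2$. Neither $V$ nor the event (13) depends on $\rho$. Given counts satisfying (13), $V$ has mean $\sum_k1/n_k\ge d^2/l$ and variance at most $2\sum_kn_k^{-2}\le32d^3/l^2$.

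This conditional mean equals $M=\sum_k1/\max\{n_k,l/(4d)\}$. One sample changes $M$ by at most $16d^2/l^2$, so the Efron–Stein inequality gives $\operatorname{Var}M=O(d^4/l^3)=O(d^3/l^2)$. Also $EM\ge d^2/(2l)\ge2$. Thus, with probability at least $1/2$, (13) holds and $V=(1+O(d^{-1/2}))EM\ge1$.

On this event $\ln\sqrt V$ lies in a fixed interval of length $O(d^{-1/2})$. The condition

$$1-2\alpha a\le|\bar y|\le1-\alpha a\tag{14}$$

says that $\ln\sqrt V$ lies in an interval of length at least $\alpha a$, whose position is set by $\rho$. By the pigeonhole principle, some deterministic $\rho$ makes (13), (14) and $V\ge1$ hold together with probability at least $c\min\{1,a\sqrt d\}$. Necessarily $\rho\le1$.

*The hidden layers.* Consider the Gram matrix of $g_0,\phi(e_1),\dots,\phi(e_d)$, together with $g_*$ in the second layer. The entries of the $\phi(e_k)$ are independent fair signs, independent of $g_0$ and $g_*$. The expected squared Frobenius distance of this matrix from $I$ is therefore at most $(d+2)^2/L\le4a^3$.

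With probability at least $1/2$, both distances are at most $\eta=4a^{3/2}$. Then the attainable vectors $(u_0,u)$ of the first layer, and $(u_0,u,u_*)$ of the second, include all vectors of squared length at most $1-\eta$ and none of squared length above $1+\eta$. For large $K$, the hypotheses and (13) give

$$\eta+\chi^2\le\alpha a/2,\qquad\chi^2+8L^{-1/2}\le\alpha a/d.\tag{15}$$

*The first layer.* Here $t=0$. By (14) and (15), the unconstrained optimum $(u_0,u)=(\chi,\bar y)$ is attainable. Hence

$$R\ge\frac12+\frac{1-4\alpha a}{2d}+\frac{\rho^2}2.$$

*The second layer.* Up to an additive constant, $\hat R$ equals

$$\Phi=p(u_0-\chi(1-t))^2+\sum_k\frac{n_k}l(u_k-\bar y_k)^2-p(1-\chi^2)(2t-t^2).$$

Consider the point $u=(1-a/16)\bar y$, $u_*=\sqrt a/4$, $u_0=\chi(1-t)$, for which $t=a^2/(4d)$. It is attainable, because its squared length is at most

$$(1-a/16)(1-\alpha a)+a/16+\chi^2\le1-\eta.$$

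At this point $\Phi\le a^2/(256d)-t/8\le-a^2/(40d)$. Every minimizer therefore has $t\ge a^2/(80d)$ and $p(u_0-\chi(1-t))^2\le2t$.

The first inequality means $u_*^2\ge a/6400$, so $|u|^2\le1+\eta-a/6400\le1-15\alpha a$. The second gives $u_0^2/2\le\chi^2+8L^{-1/2}$. By (12) and (15),

$$R'\le\frac12+\frac{\alpha a}d+\frac{1-15\alpha a}{2d}+\frac{\rho^2}2.$$

Thus $R-R'\ge4\alpha a/d$. □

In the last example, the separating node decides the prediction at an input that is missing from $S$.

**Lemma 9.** *If $K=K(\sigma)$ is sufficiently large and $L\ge Kl$, some distribution has $P\{\Omega\ge c/l\}\ge c$.*

**Proof.** Let $e$ be a unit vector orthogonal to $v_\pm$. Give the hard input $e$ label 0 and mass $1/l$. Divide the remaining mass equally among $v_\pm$ and two soft inputs $\pm\varepsilon e$ with labels $\pm1$. Formula (11) also applies to this soft pair, whose quantities we mark with tildes. By the central limit theorem, with probability at least $c$ the input $e$ is absent from $S$ and

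$$p,\tilde p\ge1/4,\qquad\chi^2,\tilde\chi^2\le1/(Kl).$$

Put $\xi_j=\tilde W_j^Te$ and

$$h_0=(\operatorname{erf}B_j)_j,\qquad h_1=(\xi_j\operatorname{erf}'B_j)_j,\qquad q=(\operatorname{sign}\xi_j)_j.$$

Then $f(e)=\langle q,\beta\rangle$. For a fixed layer, uniformly in $\|\beta\|\le1$,

$$\tilde u_0=\langle h_0,\beta\rangle+O(\varepsilon^2),\qquad\tilde t=\varepsilon\langle h_1,\beta\rangle+O(\varepsilon^2).$$

The inner products among $g_0,h_0,h_1,q$ have variance $O(1/L)$. For distinct vectors their means vanish, except that of $\langle q,h_1\rangle$. We restrict to the event, of probability $1-o(1)$, that all are within $l^{-1/4}$ of their means in both layers. Here $o(1)$ refers to $l\to\infty$, uniformly in $L\ge Kl$. The four norms then tend to positive constants, and $\langle q,h_1\rangle/\|h_1\|=\vartheta+o(1)$ for a constant $\vartheta=\vartheta(\sigma)>0$. Moreover, $|\langle g_*,h_0\rangle|$ and $|\langle g_*,q\rangle|$ are at most $L^{-1/2}$.

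*The first layer.* By near orthogonality, there is a unit vector $\beta^\circ=h_1/\|h_1\|+o(1)$ with $\langle g_0,\beta^\circ\rangle=\chi$ and $\langle h_0,\beta^\circ\rangle=\tilde\chi$. At $\beta^\circ$, the first square in (11) is $O(\varepsilon^2)$ for both pairs. Comparing training errors shows that every minimizer satisfies

$$\langle h_1,\beta\rangle\ge\langle h_1,\beta^\circ\rangle-O(\varepsilon).$$

For small $\varepsilon$ this forces $\beta=h_1/\|h_1\|+o(1)$, so $f(e)=\vartheta+o(1)$. Hence

$$\liminf_{\varepsilon\to0}R\ge1-\frac1l+\frac{\vartheta^2}{2l}.$$

*The second layer.* By the compactness argument of Lemma 6, it is enough to examine minimizers at $\varepsilon=0$. There $\hat R$ depends on $\beta$ only through its inner products with the linearly independent vectors $g_0,g_*,h_0$. Its gradient can vanish only where $t=1$, which is infeasible. So the multiplier is positive and $\beta$ lies in the span of these vectors. This gives $f(e)=o(1)$.

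Comparison with the feasible vector $g_*$ gives

$$p(u_0-\chi(1-t))^2+\tilde p(\tilde u_0-\tilde\chi)^2+p(1-\chi^2)\big[(1-t)^2-(1-L^{-1/2})^2\big]\le\frac5{Kl}.$$

All three terms are nonnegative, so $u_0^2+\tilde u_0^2+(1-t)^2\le1+130/(Kl)$. Therefore

$$\limsup_{\varepsilon\to0}R'\le1-\frac1l+\frac{65}{Kl}+\frac{o(1)}l.$$

If $K\ge520/\vartheta^2$, then on the events above $R-R'\ge\vartheta^2/(4l)$ for all sufficiently small $\varepsilon$. These events do not depend on $\varepsilon$, so some deterministic $\varepsilon$ works with at least half of their probability. □

The three examples combine into one lower bound.

**Theorem 3.** *Let $C=D=1$ and use error-function nodes with Gaussian weights of variance $\sigma^2$. There are $c,\delta_0,l_0>0$, depending only on $\sigma$, with the following property. For all $l\ge l_0$, $L\ge1$ and $0<\delta\le\delta_0$, there are $n$ and a finitely supported distribution on $[-1,1]^n\times[-1,1]$ such that*

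$$P\Big\{\Omega\ge c\Big(L^{-1/2}+\min\big\{L^{-1/3}l^{-1/6},\ \delta^{-2/7}L^{-3/7}\big\}+l^{-1}\Big)\Big\}\ge\delta.$$

*The expression in parentheses is at least $\Psi(L,l)/2$ if $\delta\le l^{-1/4}$, or $L\le l^{7/4}$, or $L\ge l^{5/2}$.*

**Proof.** Fix $K$ large enough for Lemmas 8 and 9, and let $\Lambda$ be the minimum in the statement. Take $\delta_0$ below the probability constants of the three lemmas as they are used here.

If $L\le9K^3l$, then $\Psi=O(L^{-1/2})$ and Lemma 7 applies with $9K^3$ in place of $K$. Suppose $L>9K^3l$, so that $L^{-1/2}\le\Lambda$. Let $K'\ge1$ be a large constant. If $\Lambda\le K'/l$, apply Lemma 9.

Otherwise $L\le l^{5/2}$. Let $c_1\le1$ be the probability constant of Lemma 8, and take

$$d=\Big\lceil\max\big\{2\sqrt l,\ (\delta/c_1)^{6/7}L^{2/7}\big\}\Big\rceil.$$

For large $l$ we have $d\le l^{3/4}$ and $a^3\le\max\{9l/L,\,4L^{-3/7}\}\le K^{-3}$. Also $a/d=(Ld)^{-1/3}\ge c\Lambda$, which exceeds $K/l$ when $K'$ is large. Finally, $a\sqrt d=d^{7/6}L^{-1/3}\ge\delta/c_1$. Lemma 8 gives the claim.

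For the last assertion, $\Lambda=L^{-1/3}l^{-1/6}$ whenever $\delta\le l^{7/12}L^{-1/3}$. This covers $L\le l^{7/4}$, and it covers $L\le l^{5/2}$ when $\delta\le l^{-1/4}$. If $L\ge l^{5/2}$, then $L^{-1/3}l^{-1/6}\le1/l$. □

Theorem 3 is compatible with inequality (1), but it limits its interpretation. The width-dependent term of (1) tends to zero uniformly over data distributions, whereas the oscillation does not.

## 5. Conclusions

For norm-constrained ELM with $|G|\le1$ and $C=D=1$, the worst-case oscillation at confidence $1-l^{-k}$, for any fixed $k\ge1/4$, has order $L^{-1/2}+L^{-1/3}l^{-1/6}+l^{-1}$ up to a factor $\ln^4l$. The test error of a wide network is thus much more reproducible than the $l^{-1/2}$ slack in (1) suggests. Beyond about $l^{5/2}$ nodes, the worst case cannot improve by more than logarithmic factors.

The examples depend on $L$ and $l$, so they do not exclude faster decay for a fixed distribution or a fixed input domain. We have not optimized the logarithms or the dependence on $C/D$. For fixed $\delta$ and $l^{7/4}<L<l^{5/2}$, a gap remains between the lower bound $L^{-3/7}+l^{-1}$ and the upper bound $L^{-1/3}l^{-1/6}$.
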